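\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title[The range threshold in entropic stability]
{The range threshold in entropic stability for Sidon and $B_h$ sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
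Let $X$ be integer-valued with $H(X)\le D$, and suppose that the sum of two
independent copies of $X$ determines their unordered pair up to equivocation $C$.
Woo proved that, for fixed $D$ and $C\to0$, the worst-case mass to be deleted to
reach a Sidon set is $(1+o(1))D/\log(1/C)$. The extremal examples have
exponentially large diameter. We determine how far this bound improves when $X$
is confined to an interval of length $C^{-\lambda}$, with $\lambda>0$ fixed. For
$\lambda>2$ not even the constant improves. For $\lambda<2$ the worst case is
$C^{(2-\lambda)/4+o(1)}$. If the entropy bound is replaced by a bound on the
second moment, the worst case is $C^{4/9+o(1)}$. For $h$-fold sums the threshold
is $\lambda=h/(h-1)$, and we find the exponent for every fixed list size and every
stable pair of R\'enyi orders. For $h\ge3$ the constant just above the threshold
is found only up to a factor $h$. The main construction is an analogue of the
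Ruzsa--Szemer\'edi graphs: for each fixed $h\ge3$, a subset of $\{1,\dots,N\}$ of
size $N^{1/h-o(1)}$ in which every element takes part in exactly one coincidence
between $h$-fold sums.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The progression $\{1,2,3\}$ has one ambiguous sum, $1+3=2+2$. If we adjoin the
translate $\{11,12,13\}$, new ambiguities such as $1+13=2+12$ appear between the
two copies. The dilate $\{10,20,30\}$ creates none between the copies, but it
reaches further out. How long must an interval be to hold many ambiguous blocks
that do not interfere with one another?

This question governs a stability problem for entropy. Let $X,X'$ be independent
copies of an integer-valued random variable. The equivocation
$H(\{X,X'\}\mid X+X')$ vanishes when the support is a \emph{Sidon set}, one in
which distinct unordered pairs have distinct sums. Answering a question of Li,
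Gavalakis, and Kontoyiannis \cite{LGK}, Woo \cite{Woo} showed that if the
equivocation is at most $C$ and $H(X)\le D$, then a Sidon set is reached by
deleting mass $(1+o(1))D/\log(1/C)$, and that this is sharp. The examples write
$C^{-1+o(1)}$ blocks in separate digits, so their diameter is
$\exp(C^{-1+o(1)})$. They leave room for a better bound when the input has
limited range or limited power.

Let $\Phi(C,D;N)$ be the supremum of the least mass that must be deleted to leave
a Sidon set, over laws on $[N]=\{1,\dots,N\}$ with equivocation at most $C$ and
entropy at most $D$. Logarithms are natural.

\begin{theorem}[The range threshold for Sidon sets]\label{thm:main}
Fix $D,\lambda>0$ and let $N=\lceil C^{-\lambda}\rceil$. As $C\downarrow0$,
\[
 \Phi(C,D;N)=
 \begin{cases}
  (1+o(1))\,D/\log(1/C), & \lambda>2,\\
  C^{(2-\lambda)/4+o(1)}, & \lambda\le2.
 \end{cases}
\]
\end{theorem}

The improvement below the threshold comes from counting sums. Suppose the atoms
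lighter than $\tau$ have total mass $q$. If $q$ is much larger than
$\tau\sqrt N$, there are too few sums for most light pairs to be recovered, and
then $q^2=O(C)$. Collisions among the heavier atoms can be removed at cost
$O(C/\tau)$. Taking $\tau^2=C/\sqrt N$ bounds the total cost by
$O(C^{1/2}N^{1/4})$.

Why is nothing more to be gained? A mass $q$ spread over $n$ noninterfering blocks
of fixed size has equivocation $O(q^2/n)$, and a fixed fraction of it must be
deleted. The count above is therefore sharp if $[N]$ holds $N^{1/2-o(1)}$ blocks,
almost as many as a Sidon set has points. For $h$-fold sums we need
$N^{1/h-o(1)}$ blocks, whereas a greedy choice gives $N^{1/(2h-1)}$. Closing this
gap is the main task of the paper.

\subsection{How much range does a given loss need?}

We use the general setting of \cite{Woo}. Let $U_h$ be the multiset formed by $h$
independent copies of $X$, and let $S_h$ be their sum. A set is $B_h[g]$ if no
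integer is the sum of more than $g$ of its $h$-element multisets, and $B_h$ means
$B_h[1]$. Put
\begin{align*}
 \delta(X)&=\inf\{\PR(X\notin B): B\text{ is }B_h[g]\},\\
 \Delta(X)&=\inf_\chi\bigl[H_\alpha(U_h)-H_\alpha(S_h,\chi(U_h))\bigr],
\end{align*}
where $H_\alpha$ is R\'enyi entropy and $\chi$ ranges over labellings of multisets
by $\{1,\dots,g\}$. For $\alpha=g=1$ the deficit $\Delta(X)$ is $H(U_h\mid S_h)$.
Let $\Phi(C)$ be the supremum of $\delta(X)$ over integer laws with
$\Delta(X)\le C$ and $H_\beta(X)\le D$, and let $\Phi(C;N)$ be the supremum over
those supported in $[N]$.

By \cite[Theorem~1.2]{Woo}, $\Phi(C)\to0$ exactly when $\beta\le1$ and
$\alpha\ge\beta$. In that region,
\begin{equation}\label{eq:woo}
 \Phi(C)\asymp C^{\Theta}\quad(\beta<1),\qquad
 \Phi(C)\sim\frac{(h\alpha-1)D}{\log(1/C)}\quad(\beta=1),
\end{equation}
where
\[
 \Theta=\Theta_h(\alpha,\beta)=
 \min\Bigl\{\frac1{h\alpha},\ \frac{1-\beta}{h\alpha-\beta}\Bigr\}.
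\]
The range enters through one further exponent,
\[
 \kappa=\max\{\alpha-1/h,\ 0\}.
\]

\begin{theorem}[Stability on an interval]\label{thm:range}
Fix $h\ge2$, $g\ge1$, $D,\lambda>0$, $0<\beta\le1$ and $\alpha\ge\beta$. Let
$N=\lceil C^{-\lambda}\rceil$ and $C\downarrow0$.
\begin{enumerate}
\item We have
\[
 \frac{\log\Phi(C;N)}{\log C}\ \longrightarrow\
 \max\Bigl\{\Theta_h(\alpha,\beta),\ \frac{1-\kappa\lambda}{h\alpha}\Bigr\}.
\]
\item If $\beta=1$ and $\kappa\lambda>1$, then
\[
 \frac{(h\alpha-1)D}{h}-o(1)\ \le\ \Phi(C;N)\log\frac1C\ \le\ (h\alpha-1)D+o(1).
\]
\item If $\beta=1$, and either $h=2$ and $\kappa\lambda>1$, or $h\ge3$ and
$\kappa\lambda>2-1/h$, then $\Phi(C;N)\log(1/C)\to(h\alpha-1)D$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is the case $h=2$, $g=\alpha=\beta=1$. For general $h$ and
$\alpha=\beta=1$, the rate changes from polynomial to logarithmic at
$\lambda=h/(h-1)$.

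\subsection{Moment constraints}

Now drop the entropy budget. For $r,V>0$, let $\Psi(C)$ be the supremum of
$\delta(X)$ over integer laws with $\Delta(X)\le C$ and $\E|X|^r\le V$.

\begin{theorem}[Stability under a moment constraint]\label{thm:moment}
Fix $h\ge2$, $g\ge1$ and $\alpha,r,V>0$. Then $\Psi(C)\to0$ as $C\downarrow0$ if
and only if $\alpha>1/(1+r)$. In that case there is a constant $K$ such that, for
small $C$,
\[
 C^{\vartheta}e^{-K\sqrt{\log(1/C)}}\ \le\ \Psi(C)\ \le\ KC^{\vartheta},
 \qquad \vartheta=\frac{r}{h\alpha r+\kappa}.
\]
\end{theorem}

A bound on the $r$-th moment controls $H_\beta$ for $\beta>1/(1+r)$, so
\eqref{eq:woo} already gives a polynomial rate. The true exponent is that of a
lower budget order, since $\vartheta=\Theta_h(\alpha,1/(1+hr))$. For $h=r=2$ and
$\alpha=1$, the entropy bound gives any exponent below $2/5$, and
$\vartheta=4/9$. A logarithmic moment keeps the logarithmic rate and halves its
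constant.

\begin{corollary}\label{cor:log}
Let $h=2$ and $\alpha=1$, and fix $g\ge1$ and $D>0$. The supremum of $\delta(X)$
over integer laws with $\Delta(X)\le C$ and $\E\log(1+|X|)\le D$ is
$(1+o(1))D/(2\log(1/C))$ as $C\downarrow0$.
\end{corollary}

\subsection{Dense sets with isolated collisions}

For $h\ge3$ the exponents above rest on the following construction.

\begin{theorem}[Isolated collisions]\label{thm:rows}
Fix $h\ge3$ and $k\ge2$. There is a constant $K$ such that, for all large $N$,
the interval $[N]$ contains at least $N^{1/h}e^{-K\sqrt{\log N}}$ disjoint blocks
with the following property. Each block is a disjoint union of $k$ sets of size
$h$, called rows, and two distinct $h$-element multisets from the union of the
blocks have the same sum if and only if they are rows of the same block.
\end{theorem}

The exponent $1/h$ is optimal, because choosing one point from each block gives a
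$B_h$ set. For $k=2$ every point lies in exactly one collision. Thus a set can
have nearly the size of the densest $B_h$ sets and only linearly many collisions,
and still have to lose a proportion $1/(2h)$ of its points to become $B_h$.

\subsection{Methods and relation to prior work}

From \cite{Woo} we take the coarsening inequality, the deletion of a lightest
atom, the law consisting of one heavy atom and many blocks, and the idea of
diluting a low-order deficit. Separated blocks go back to
\cite[Example~5.4]{LGK}. What is added here is the packing of the blocks and the
upper bound that matches it.

Theorem~\ref{thm:rows} is modelled on the graphs of Ruzsa and Szemer\'edi
\cite{RS}, in which each edge lies in one triangle. Sparse versions of that
phenomenon, built from Sidon sets, were studied by Timmons and Verstra\"ete
\cite{TV} in connection with a conjecture of Solymosi. Sparse removal lemmas for
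longer equations appear in \cite{CFSZ}. For $h=2$ one obtains a dense set with few
ambiguous pairs by adjoining a mirror image to a Sidon set, as Erd\H{o}s and Freud
did \cite{EF}. Half of that set is Sidon, so it cannot give the constant in
Theorem~\ref{thm:main}. For $h\ge3$ it is of no use, because each collision of
pairs extends by every further point.

For $h\ge3$ we use the curve $(x,x^2,\dots,x^{h-1},x^{h+1})$ over $\F_p$. By
skipping one power it confines all collisions to a single linear equation. The
idea is related to the symmetric Sidon sets that Forey, Fres\'an, and Kowalski
\cite{FFK} obtain from hyperelliptic curves. We plant collisions using the roots
of polynomials that differ by constants, as in the Prouhet--Tarry--Escott problem.
All other solutions of the linear equation are then removed by Behrend's sphere
construction \cite{Behrend}. The roots need not be rational, so the digits are
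taken in a real number field.

For $h=2$ we use Ruzsa's combination of a parabola with a Behrend set
\cite{Ruzsa}. Haymaker, Tait, and Timmons \cite{HTT} explain that this method
needs certain products of coefficients to be squares or nonresidues. We meet the
condition by making the block a set of squares. Alon and Erd\H{o}s \cite{AE}
observed that the squares have only sparse Sidon subsets.

Section~\ref{sec:prelim} records notation and the estimates quoted from
\cite{Woo}. Section~\ref{sec:upper} proves the upper bound,
Section~\ref{sec:blocks} constructs the blocks, and Section~\ref{sec:lower}
deduces the stability theorems. Section~\ref{sec:open} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Constants implied by $\ll$ and $O(\cdot)$ may depend on the fixed parameters, but
never on $C$, $N$ or the law. Write $p_a=\PR(X=a)$, $w_u=\PR(U_h=u)$,
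$P_\alpha=\sum_ap_a^\alpha$, and $M_\alpha(Y)=\sum_y\PR(Y=y)^\alpha$. Thus
$H_\alpha=(1-\alpha)^{-1}\log M_\alpha$ for $\alpha\ne1$. We consider only laws
whose deficit is defined: $M_\alpha(U_h)<\infty$ if $\alpha\ne1$, and
$H(X)<\infty$ if $\alpha=1$. Both $\delta$ and $\Delta$ are invariant under
translation.

A \emph{fibre} is the set of $h$-element multisets of the support with a given
sum. A \emph{collision} is a pair of distinct $h$-element multisets with the same
sum. Let $I$ consist of the multisets that remain when $g$ heaviest members are
removed from each fibre, a fibre with at most $g$ members being removed entirely.
For $\alpha\ne1$ put
\[
 \Lc=\inf_\chi\bigl|M_\alpha(U_h)-M_\alpha(S_h,\chi(U_h))\bigr|,
\]
and for $\alpha=1$ put $\Lc=\Delta(X)$.

Disjoint sets $A_1,\dots,A_n$ of a common size form a \emph{separated family} if,
for every collision in their union, both multisets lie in one and the same block
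$A_i$. The family has \emph{deletion fraction at least $\gamma$} if every $B_h[g]$
subset of a block omits at least a proportion $\gamma$ of that block.

\subsection{Basic properties}

We quote \cite[Proposition~2.1 and Lemmas~3.6 and~3.7]{Woo}. For every $\alpha>0$,
\begin{equation}\label{eq:excess}
 \sum_{u\in I}w_u^\alpha\ \ll\ \Lc ,
\end{equation}
with constant $1/|2-2^\alpha|$ if $\alpha\ne1$ and $1/(2\log2)$ if $\alpha=1$. For
$\alpha\ne1$ one has $\Lc=M_\alpha(U_h)\,|1-e^{-(1-\alpha)\Delta(X)}|$, and for
$\alpha<1$ one has $M_\alpha(U_h)\le P_\alpha^h$. Since $M_\alpha(U_h)\le1$ for
$\alpha>1$, it follows that
\begin{equation}\label{eq:LC}
 \Delta(X)\le C\le1\quad\Longrightarrow\quad \Lc\ll C\max\{1,P_\alpha\}^h .
\end{equation}

We build the blocks in a lattice and move them to $\Z$ in the standard way.

\begin{lemma}\label{lem:embed}
Let $A\subset\Z^d$ satisfy $|x_l|\le M_l$ for all $x\in A$ and $l\le d$, where the
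$M_l$ are positive integers. There is an affine map that sends $A$ injectively
into $[N]$, with $N=\prod_l(2hM_l+1)$, and neither creates nor destroys
collisions.
\end{lemma}

\begin{proof}
The linear map $x\mapsto\sum_lx_l\prod_{l'<l}(2hM_{l'}+1)$ is a bijection from the
box $|x_l|\le hM_l$ onto $N$ consecutive integers. This box contains $A$ and all
its $h$-fold sums. Compose the map with a translation.
\end{proof}

\section{Deletion on an interval}\label{sec:upper}

\begin{proposition}[Range bound]\label{prop:upper}
Let $h\ge2$, $g\ge1$ and $\alpha>0$, and let $W$ be a set of $N$ consecutive
integers. Every integer law satisfies
\[
 \delta(X)\ \le\ \PR(X\notin W)+O\bigl((\Lc N^{\kappa})^{1/(h\alpha)}\bigr).
\]
\end{proposition}

\begin{proof}
Let $m_u$ be the least probability of an atom of $u$, so that $w_u\ge m_u^h$.
Given a subset of the support, delete a lightest atom from each $u\in I$ contained
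in it. What is left contains no member of $I$, so it is $B_h[g]$. If $h\alpha\le1$,
we do this on the whole support and obtain
$\delta(X)^{h\alpha}\le\sum_{u\in I}m_u^{h\alpha}\ll\Lc$ from \eqref{eq:excess}.
If $\Lc=0$, then $I$ is empty. So assume $h\alpha>1$ and $\Lc>0$, and put
\[
 \tau=(\Lc N^{-1/h})^{1/(h\alpha)},\qquad
 G=N^{1/h}\tau=(\Lc N^\kappa)^{1/(h\alpha)} .
\]

\emph{Step 1: heavy atoms.} Apply the deletion to $\{a\in W:p_a\ge\tau\}$. For
multisets in this set, $m_u\le w_u^\alpha\tau^{1-h\alpha}$. The cost is therefore
$O(\Lc\tau^{1-h\alpha})=O(G)$. It remains to prove that the set
$W_-=\{a\in W:0<p_a<\tau\}$ has mass $q=O(G)$.

The multisets from $W_-$ have total probability $q^h$. Each has probability at most
$\omega=h!\,\tau^h$, and together they have at most $hN$ sums. Put $R=ghN$. If
$q^h\le2R\omega$, then $q=O(G)$. So assume $q^h>2R\omega$.

\emph{Step 2: light atoms, $\alpha\le1$.} At most $R$ multisets from $W_-$ lie
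outside $I$, so those inside $I$ have total probability at least $q^h/2$. Each of
them satisfies $w_u^\alpha\ge w_u\omega^{\alpha-1}$. By \eqref{eq:excess},
\[
 q^h\ll\Lc\tau^{h-h\alpha}=N^{1/h}\tau^h\le G^h .
\]

\emph{Step 3: light atoms, $\alpha>1$.} Fix a labelling $\chi$. A class $P$ of
multisets with a given sum and label, of total probability $w(P)$, contributes
$w(P)^\alpha-\sum_{u\in P}w_u^\alpha\ge0$ to the difference in the definition of
$\Lc$. By superadditivity of $x^\alpha$, the contribution does not increase if we
keep only the multisets from $W_-$. At most $R$ classes then remain, so convexity
gives
\[
 \Lc\ \ge\ q^{h\alpha}R^{1-\alpha}-q^h\omega^{\alpha-1}
 \ \ge\ (1-2^{1-\alpha})\,q^{h\alpha}R^{1-\alpha}.
\]
Hence $q\ll(\Lc N^{\alpha-1})^{1/(h\alpha)}\le G$.
\end{proof}

\section{Packing the blocks}\label{sec:blocks}

\subsection{Spheres in a real number field}

Let $\K\subset\R$ be a number field with ring of integers $\Oc$. The sign of an
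element of $\Oc$ means its sign as a real number.

\begin{lemma}\label{lem:behrend}
Fix a finite set $\Ac\subset\Oc$ and an integer $\ell\ge2$. For every sufficiently
large prime $p$ and every ring homomorphism $\pi:\Oc\to\F_p$, there is
$T\subset\F_p$ with $|T|\ge p\,e^{-O(\sqrt{\log p})}$ and the following property.
Suppose that
\[
 \pi(a_1)t_1+\dots+\pi(a_j)t_j=0,\qquad j\le\ell,\quad a_i\in\Ac,\quad t_i\in T.
\]
Then:
\begin{enumerate}
\item $a_1+\dots+a_j=0$ in $\Oc$;
\item if all $a_i$ are nonzero and one of them has sign opposite to all the
others, then $t_1=\dots=t_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\pm1\in\Ac$. Let $d=[\K:\Q]$, fix an integral basis, and let $\|x\|$
be the largest absolute value of a coordinate of $x\in\Oc$. Choose a constant
$E\ge1$ with $\|xy\|\le E\|x\|\|y\|$, with $|\mathrm N_{\K/\Q}(x)|\le(E\|x\|)^d$,
and with $\|a\|\le E$ for $a\in\Ac$. Put
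\[
 m=\lfloor\sqrt{\log p}\rfloor,\qquad
 Q=\bigl\lfloor(p^{1/d}/E)^{1/(m+1)}\bigr\rfloor,\qquad
 Y=\Bigl\lfloor\frac{Q-1}{\ell E^2}\Bigr\rfloor .
\]
Then $\log Y=(\log p)/(d(m+1))-O(1)$, and $Y\ge1$ for large $p$. For $v\in\Oc^m$
with all $\|v_l\|\le Y$, define
\[
 \tilde v=1+\sum_{l=1}^mv_lQ^l\in\Oc .
\]

\emph{Step 1: relations hold digit by digit.} Suppose that
$x=\sum_{i\le j}a_i\tilde v^{(i)}$ lies in $\ker\pi$, where $j\le\ell$ and
$a_i\in\Ac$. Write $x=\sum_{l=0}^mc_lQ^l$, with $c_0=\sum_ia_i$ and
$c_l=\sum_ia_iv^{(i)}_l$ for $l\ge1$. Every $c_l$ has
$\|c_l\|\le\ell E^2Y\le Q-1$. Hence $\|x\|<Q^{m+1}$ and
$|\mathrm N_{\K/\Q}(x)|<p$. The ideal $\ker\pi$ has index $p$, so the norms of its
elements are divisible by $p$. Therefore $x=0$. Now $c_0\in Q\Oc$ and $\|c_0\|<Q$
force $c_0=0$. Dividing by $Q$ and repeating, we obtain
\begin{equation}\label{eq:digits}
 \sum_ia_i=0,\qquad \sum_ia_iv^{(i)}=0 .
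\end{equation}
In particular, $v\mapsto\pi(\tilde v)$ is injective.

\emph{Step 2: one sphere.} The element $\sum_lv_l^2\in\Oc$ takes at most
$(3mEY^2)^d$ values. Keep the vectors that give a most frequent value, and let $T$
be their image under $v\mapsto\pi(\tilde v)$. Then
\[
 |T|\ \ge\ \frac{Y^{md}}{(3mEY^2)^d}\ \ge\ p\,e^{-O(\sqrt{\log p})}.
\]
Part 1 is the first equation of \eqref{eq:digits}. Under the hypothesis of part 2,
\eqref{eq:digits} expresses one $v^{(i)}$ as a convex combination of the others
with positive weights. These vectors lie on one Euclidean sphere in $\R^m$, so they
coincide.
\end{proof}

Suitable primes exist at every scale. By Landau's prime ideal theorem
\cite{Landau03}, $\Oc$ has $(1+o(1))x/\log x$ prime ideals of norm at most $x$.
Only $O(\sqrt x)$ of them have a norm that is not prime. So for all large $x$ there
is a prime $p\in[x,2x]$ that admits a homomorphism $\Oc\to\F_p$.

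\subsection{A curve with one power missing}

Put
\[
 \Gamma(x)=(x,x^2,\dots,x^{h-1},x^{h+1}).
\]

\begin{lemma}\label{lem:curve}
Work in a field of characteristic $0$ or greater than $h+1$. Two distinct multisets
$\{x_1,\dots,x_h\}$ and $\{y_1,\dots,y_h\}$ satisfy
$\sum_i\Gamma(x_i)=\sum_i\Gamma(y_i)$ if and only if $\sum_ix_i=\sum_iy_i=0$ and
the polynomials $\prod_i(z-x_i)$ and $\prod_i(z-y_i)$ differ by a constant.
\end{lemma}

\begin{proof}
Let $\sigma_l$ be the power sums of a multiset, and $e_l$ its elementary symmetric
functions. By Newton's identities, $(\sigma_1,\dots,\sigma_{h-1})$ and
$(e_1,\dots,e_{h-1})$ determine each other. Moreover
\begin{align*}
 \sigma_h&=(-1)^{h-1}h\,e_h+R_1,\\
 \sigma_{h+1}&=e_1\sigma_h-e_2\sigma_{h-1}+\dots+(-1)^{h-1}e_h\sigma_1
 =(-1)^{h-1}(h+1)\,e_1e_h+R_2,
\end{align*}
where $R_1$ and $R_2$ are polynomials in $e_1,\dots,e_{h-1}$. Distinct multisets
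with the same $e_1,\dots,e_{h-1}$ have different $e_h$. So they have the same
$\sigma_{h+1}$ exactly when $e_1=0$.
\end{proof}

We need colliding multisets for which the equation $e_1=0$ has the sign pattern of
Lemma~\ref{lem:behrend}(2).

\begin{lemma}\label{lem:roots}
For $h\ge3$ and $k\ge2$ there are distinct nonzero real algebraic integers
$a_{j,i}$, with $j\le k$ and $i\le h$, such that:
\begin{enumerate}
\item $\sum_i\Gamma(a_{j,i})$ does not depend on $j$;
\item whenever $h$ of these numbers, with repetition allowed, sum to zero, exactly
one of the $h$ terms is negative.
\end{enumerate}
\end{lemma}

\begin{proof}
Take distinct rationals $b_1,\dots,b_{h-1}\in(1,1+1/h)$. Put
$b_h=-\sum_{i<h}b_i$ and $\varphi(z)=\prod_{i\le h}(z-b_i)$. The roots of $\varphi$
are simple. So for small rational $\varepsilon$, the polynomial
$\varphi-\varepsilon$ has $h-1$ distinct roots in $(1,1+1/h)$ and one root below
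$-(h-1)$. Its roots sum to zero.

Choose $k$ such values of $\varepsilon$, and let $a_{j,1},\dots,a_{j,h}$ be the
roots for the $j$-th value. Different values give disjoint sets of roots, and
part 1 follows from Lemma~\ref{lem:curve}. A sum of $h$ roots with no negative term
is positive. A sum with two or more negative terms is less than
$-2(h-1)+(h-2)(1+1/h)<0$. This proves part 2. Finally, multiply all the roots by a
positive integer that makes them algebraic integers. Both properties are
preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $\K\subset\R$ be the field generated by the numbers $a_{j,i}$ of
Lemma~\ref{lem:roots}. Take a large prime $p$ with a homomorphism
$\pi:\Oc\to\F_p$. Let $T$ be given by Lemma~\ref{lem:behrend} with $\ell=h$ and
$\Ac=\{\pm1\}\cup\{\pm a_{j,i}\}$.

\emph{Step 1: points on the curve.} For $t\in T$ put $x_{j,i}(t)=\pi(a_{j,i})t$.
These $hk|T|$ elements of $\F_p$ are distinct. Indeed, if
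$\pi(a)t-\pi(a')t'=0$, then $a=a'$ by Lemma~\ref{lem:behrend}(1), and $t=t'$ by
Lemma~\ref{lem:behrend}(2). Each coordinate of $\Gamma$ is homogeneous, so by
Lemma~\ref{lem:roots}(1) the vector $\sum_i\Gamma(x_{j,i}(t))\in\F_p^h$ does not
depend on $j$. Let $\Sigma(t)$ be its representative in $\{0,\dots,p-1\}^h$. For
$i<h$, let $\xi_{j,i}(t)$ be the representative of $\Gamma(x_{j,i}(t))$ in the same
box, and put
\[
 \xi_{j,h}(t)=\Sigma(t)-\sum_{i<h}\xi_{j,i}(t).
\]
Then $\xi_{j,i}(t)\in\Z^h$ reduces to $\Gamma(x_{j,i}(t))$ for all $i\le h$, and its
coordinates are at most $hp$ in absolute value.

\emph{Step 2: tags.} Let the vectors $z_{j,i}$ with $j\le k$ and $i<h$ be the
standard basis of $\Z^{k(h-1)}$, and put $z_{j,h}=-\sum_{i<h}z_{j,i}$. Suppose that
two distinct $h$-element multisets of indices $(j,i)$ have the same sum of tags.
Their difference $\mu$ satisfies $\sum\mu_{j,i}z_{j,i}=0$, so $\mu_{j,i}$ depends
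only on $j$. Since $\mu$ is nonzero and has total zero, it is positive for one
value of $j$ and negative for another. The multisets have only $h$ elements, so
each is a complete row $\{(j,1),\dots,(j,h)\}$.

Define the block
\[
 A_t=\bigl\{(\xi_{j,i}(t),z_{j,i}):j\le k,\ i\le h\bigr\},
\]
with rows indexed by $j$. By Step 1 the blocks are disjoint and have $hk$ points.
Every row of $A_t$ has sum $(\Sigma(t),0)$.

\emph{Step 3: each side of a collision lies in one block.} Let $u,u'$ be a
collision in $\bigcup_tA_t$. By Step 1, the corresponding multisets of elements
$x_{j,i}(t)$ are distinct and have the same $\Gamma$-sum. By
Lemma~\ref{lem:curve}, each sums to zero in $\F_p$. For $u$ this is a relation
$\sum_{l\le h}\pi(a_l)t_l=0$. Lemma~\ref{lem:behrend}(1) gives $\sum_la_l=0$, so
exactly one $a_l$ is negative, by Lemma~\ref{lem:roots}(2). Now
Lemma~\ref{lem:behrend}(2) shows that all $t_l$ are equal. Thus $u$ lies in one
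block $A_t$, and in the same way $u'$ lies in one block $A_{t'}$.

\emph{Step 4: the two blocks coincide.} By Step 2, the index multisets of $u$ and
$u'$ are either equal or two complete rows. In both cases the number
$b=\sum_la_l^2$ is the same for $u$ and $u'$. For rows this uses
Lemma~\ref{lem:roots}(1), since $x^2$ is a coordinate of $\Gamma$ when $h\ge3$. The
number $b$ is positive and belongs to a fixed finite subset of $\Oc$, so
$\pi(b)\ne0$ for large $p$. The second coordinate of the collision reads
$\pi(b)t^2=\pi(b)t'^2$, so $t'=\pm t$. Lemma~\ref{lem:behrend}(1) excludes
$t+t'=0$, and hence $t=t'$. As $u\ne u'$, their index multisets differ. So $u$ and
$u'$ are two rows of $A_t$.

\emph{Step 5: the interval.} Lemma~\ref{lem:embed} places the blocks in an interval
of length $O(p^h)$. Given a large $N$, choose $p\in[cN^{1/h},2cN^{1/h}]$ with a
small constant $c$. The blocks then fit in $[N]$, and their number is
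$|T|\ge N^{1/h}e^{-O(\sqrt{\log N})}$.
\end{proof}

\subsection{Blocks that lose almost all their points}

The exact constants need a deletion fraction close to one.

\begin{proposition}[Blocks of squares]\label{prop:squares}
Let $h=2$ and fix $M\ge1$. For large $N$, the interval $[N]$ contains a separated
family of $N^{1/2}e^{-O(\sqrt{\log N})}$ affine copies of
$F=\{1^2,2^2,\dots,M^2\}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:behrend} with $\K=\Q$, $\ell=3$ and
$\Ac=\Z\cap[-2M^4,2M^4]$. For $t\in T$ put
\[
 A_t=\{a^2(1,t,t^2):1\le a\le M\}\subset\Z^3,
\]
where $t$ and $t^2$ stand for their representatives in $\{0,\dots,p-1\}$. These
sets are disjoint. Suppose that the points with parameters $(a,t),(b,t')$ have the
same sum as those with parameters $(c,u),(d,u')$. Then $a^2+b^2=c^2+d^2=:S$, and in
$\F_p$
\[
 a^2t+b^2t'=c^2u+d^2u',\qquad a^2t^2+b^2t'^2=c^2u^2+d^2u'^2 .
\]
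Multiply the second equation by $S$ and subtract the square of the first. This
gives $a^2b^2(t-t')^2=c^2d^2(u-u')^2$. After exchanging $(c,u)$ and $(d,u')$ if
necessary, we have $ab(t-t')=cd(u-u')$. Put $z=(a^2t+b^2t')/S$ and
$y=(t-t')/(cdS)$ in $\F_p$. Solving the linear equations gives
\[
 (t,t',u,u')=(z,z,z,z)+y\,(b^2cd,\ -a^2cd,\ abd^2,\ -abc^2).
\]
If $y=0$, all four points lie in one block. Suppose $y\ne0$, so that $t\ne t'$. The
integers $\zeta_1=b^2cd$, $\zeta_2=-a^2cd$ and $\zeta_3=abd^2$ satisfy
\[
 (\zeta_2-\zeta_3)t+(\zeta_3-\zeta_1)t'+(\zeta_1-\zeta_2)u=0\quad\text{in }\F_p .
\]
If $\zeta_1\ne\zeta_3$, the three coefficients are nonzero elements of $\Ac$ with
sum zero. Lemma~\ref{lem:behrend}(2) then gives $t=t'$, a contradiction. Hence
$\zeta_1=\zeta_3$, that is, $bc=ad$. Together with $a^2+b^2=c^2+d^2$, this forces
$a=c$ and $b=d$. Then $t=u$ and $t'=u'$, so the two multisets are equal. The family
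is therefore separated. Apply Lemma~\ref{lem:embed}, with $p$ a small constant
multiple of $\sqrt N$ in order of magnitude.
\end{proof}

For general $h$ we use a greedy choice instead.

\begin{proposition}[Greedy packing]\label{prop:greedy}
Let $h\ge2$ and let $F\subset\Z$ be a finite $B_{h-1}$ set. For every $n$ there is
a separated family of $n$ affine copies of $F$ in an interval of length
$O(n^{2h-1})$.
\end{proposition}

\begin{proof}
Translate $F$ into $[M,M+M/h)$ for a large integer $M$. A sum of $j\le h$ elements
of $F$ then determines $j$. Choose positive integers $y_1,\dots,y_n$ in turn so
that they satisfy no nontrivial linear relation with at most $2h$ terms and integer
coefficients bounded by $2hM$. Each step excludes $O(n^{2h-1})$ values, so we may
take all $y_t\ll n^{2h-1}$.

The blocks $y_tF$ are disjoint. In a collision, the choice of the $y_t$ forces the
parts of the two multisets in each block to have equal sums. These parts therefore
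have equal sizes. Parts of size less than $h$ are equal, because a $B_{h-1}$ set is
$B_j$ for all $j\le h-1$. So some part has size $h$, as required.
\end{proof}

\begin{corollary}\label{cor:pack}
Fix $h\ge2$, $g\ge1$ and $0<\gamma<1$. For large $N$, the interval $[N]$ contains a
separated family with deletion fraction at least $\gamma$, whose blocks have a size
independent of $N$, and whose number of blocks is at least
\begin{enumerate}
\item $N^{1/h}e^{-O(\sqrt{\log N})}$, if $h=2$ or $\gamma<1/h$;
\item a positive constant times $N^{1/(2h-1)}$, in all cases.
\end{enumerate}
\end{corollary}

\begin{proof}
For $h\ge3$ use Theorem~\ref{thm:rows}. A $B_h[g]$ subset of a block contains at
most $g$ complete rows, so it omits a proportion at least $(k-g)/(hk)$ of the
block. This tends to $1/h$ as $k\to\infty$.

For $h=2$ use Proposition~\ref{prop:squares}. By Landau's theorem \cite{Landau08},
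only $O(M^2/\sqrt{\log M})$ integers up to $2M^2$ are sums of two squares. A
$B_2[g]$ subset of $F$ therefore has $O(M(\log M)^{-1/4})=o(M)$ elements.

For part 2 use Proposition~\ref{prop:greedy}. By \cite[Lemma~5.2]{Woo}, which rests
on the Bose--Chowla construction \cite{BC}, there are finite $B_{h-1}$ sets of
integers whose $B_h[g]$ subsets occupy an arbitrarily small proportion.
\end{proof}

\section{Sharpness}\label{sec:lower}

\subsection{The law carried by a separated family}

Let $A_0,A_1,\dots,A_n$ be a separated family with blocks of size $f$ and deletion
fraction at least $\gamma$, and let $0<q\le\frac12$. Define $Y$ by putting mass
$1-q$ on one point of $A_0$ and mass $q/(nf)$ on each point of
$A_1\cup\dots\cup A_n$.

\begin{lemma}\label{lem:law}
With a constant depending only on $\alpha,h,f$,
\[
 \delta(Y)\ge\gamma q,\qquad \Delta(Y)\ll q^{h\alpha}n^{1-h\alpha}.
\]
Moreover $H(Y)=q\log(nf)-q\log q-(1-q)\log(1-q)$, and
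$P_\beta(Y)\le1+q^\beta(nf)^{1-\beta}$ for $0<\beta<1$.
\end{lemma}

\begin{proof}
Only the bound on the deficit needs an argument. Use the constant labelling. Every
fibre with more than one member lies in a single block $A_i$ with $i\ge1$. So it has
at most $f^h$ members and probability at most $(q/n)^h$. For $\alpha=1$ this gives
$H(U_h\mid S_h)\le n(q/n)^h\log(f^h)$.

For $\alpha\ne1$, these fibres contain at most $nf^h$ multisets in all, and the
other fibres contribute equally to $M_\alpha(U_h)$ and $M_\alpha(S_h)$. Hence
\[
 |M_\alpha(U_h)-M_\alpha(S_h)|\le nf^h(q/n)^{h\alpha}.
\]
Both power sums are at least $(1-q)^{h\alpha}\ge2^{-h\alpha}$, so their logarithms
differ by $O(n(q/n)^{h\alpha})$.
\end{proof}

\subsection{Bounded range}

\begin{proof}[Proof of Theorems~\ref{thm:range} and~\ref{thm:main}]
\emph{Step 1: upper bounds.} If $\alpha<1$, then
$P_\alpha\le P_\beta\le e^{(1-\beta)D}$. If $\alpha\ge1$, then $P_\alpha\le1$. So
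\eqref{eq:LC} gives $\Lc\ll C$, and Proposition~\ref{prop:upper} gives
\[
 \Phi(C;N)\ll(CN^\kappa)^{1/(h\alpha)}\ll C^{(1-\kappa\lambda)/(h\alpha)} .
\]
Together with $\Phi(C;N)\le\Phi(C)$ and \eqref{eq:woo}, this proves the upper
bounds on $\Phi(C;N)$ in all three parts.

\emph{Step 2: the exponent.} Take $n=\lfloor C^{-\nu}\rfloor$ and $q=C^\mu$, where
$0\le\nu<\lambda/h$ and $\mu>0$ are fixed. By Corollary~\ref{cor:pack}(1), the
interval $[N]$ holds $n+1$ blocks for small $C$, with a fixed $\gamma>0$. By
Lemma~\ref{lem:law}, the law $Y$ has $\Delta(Y)=o(C)$ and $H_\beta(Y)\to0$ provided
that
\begin{equation}\label{eq:munu}
 \mu>\mu(\nu):=\frac{1-\nu(h\alpha-1)}{h\alpha},\qquad \beta\mu>\nu(1-\beta).
\end{equation}
In that case $\Phi(C;N)\ge\gamma C^\mu$.

If $h\alpha\le1$, take $\nu=0$ and let $\mu\downarrow1/(h\alpha)$, which is the
claimed exponent. If $h\alpha>1$, put $\nu_*=\beta/(h\alpha-\beta)$. The inequality
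$\beta\mu(\nu)\ge\nu(1-\beta)$ is equivalent to $\nu\le\nu_*$. So for such $\nu$
the first condition in \eqref{eq:munu} implies the second. Let
$\nu\uparrow\min\{\nu_*,\lambda/h\}$ and $\mu\downarrow\mu(\nu)$. The function
$\mu(\nu)$ is decreasing, with
\[
 \mu(\nu_*)=\Theta_h(\alpha,\beta),\qquad
 \mu(\lambda/h)=\frac{1-\kappa\lambda}{h\alpha}.
\]
This proves part 1.

\emph{Step 3: the constant.} Let $\beta=1$, fix $0<\varepsilon<1$, and put
\[
 n=\lceil C^{-1/(h\alpha-1)}\rceil,\qquad q=\frac{(1-\varepsilon)D}{\log n}.
\]
Lemma~\ref{lem:law} gives $\Delta(Y)\ll q^{h\alpha}C=o(C)$ and
$H(Y)\to(1-\varepsilon)D$. Whenever $n+1$ blocks fit in $[N]$, it follows that
\[
 \Phi(C;N)\log\frac1C\ \ge\ \gamma(1-\varepsilon)(h\alpha-1)D-o(1).
\]
Since $h\alpha-1=h\kappa$, we have $n=N^{1/(h\kappa\lambda)+o(1)}$. If
$\kappa\lambda>1$, Corollary~\ref{cor:pack}(1) supplies the blocks for every
$\gamma<1/h$, and for every $\gamma<1$ when $h=2$. If $\kappa\lambda>2-1/h$,
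Corollary~\ref{cor:pack}(2) supplies them for every $\gamma<1$. Letting $\gamma$
increase to its limit and $\varepsilon\downarrow0$ proves parts 2 and 3.
\end{proof}

\subsection{Bounded moments}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
In the first two steps let $\alpha>1/(1+r)$ and $N=\lceil C^{-\vartheta/r}\rceil$,
so that $N^{-h\alpha r-\kappa}\le C$.

\emph{Step 1: the upper bound.} If $\alpha<1$, H\"older's inequality gives
\[
 P_\alpha\le\bigl(\E(1+|X|)^r\bigr)^\alpha
 \Bigl(\sum_{a\in\Z}(1+|a|)^{-r\alpha/(1-\alpha)}\Bigr)^{1-\alpha}\ll1,
\]
because $r\alpha/(1-\alpha)>1$. So $\Lc\ll C$ by \eqref{eq:LC}, whether or not
$\alpha<1$. Proposition~\ref{prop:upper} with $W=\{-N,\dots,N\}$ and Markov's
inequality give
\[
 \delta(X)\ll N^{-r}+(CN^\kappa)^{1/(h\alpha)}\ll C^\vartheta .
\]

\emph{Step 2: the lower bound.} Corollary~\ref{cor:pack}(1) gives constants
$\gamma,K_0>0$ and $n+1$ blocks in $[N]$ with $n\ge N^{1/h}e^{-K_0\sqrt{\log N}}$.
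If $h\alpha\le1$, use $n=1$ instead. In both cases
$n^{1-h\alpha}\le N^{-\kappa}e^{h\alpha K_0\sqrt{\log N}}$. Put
$q=N^{-r}e^{-2K_0\sqrt{\log N}}$, and translate $Y$ so that its heavy atom is $0$.
Then $\E|Y|^r\le qN^r\to0$, and Lemma~\ref{lem:law} gives
\[
 \Delta(Y)\ll N^{-h\alpha r-\kappa}e^{-h\alpha K_0\sqrt{\log N}}=o(C).
\]
Hence $\Psi(C)\ge\gamma q\ge C^\vartheta e^{-O(\sqrt{\log(1/C)})}$ for small $C$.

\emph{Step 3: failure for $\alpha\le1/(1+r)$.} Fix $\varepsilon>0$ with
$(2g+2)\varepsilon\le1$ and $((2g)^{r+1}+1)\varepsilon\le V$. Put mass
$\varepsilon$ on each of $1,\dots,2g$. Next add $J$ layers, the $j$-th being
\[
 \{id_j:1\le i\le n_j\},\qquad d_1=2g+1,\qquad d_{j+1}=(n_j+1)d_j .
\]
Give the point $id_j$ mass $(i\ell_j)^{-1/\alpha}$, where
$\ell_j=\sum_{i\le n_j}1/i$. Since $1/\alpha\ge1+r$, this layer contributes at most
$(d_j/\ell_j)^r$ to $\E|X|^r$. Choose $n_1,n_2,\dots$ in turn so large that
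$(d_j/\ell_j)^r\le2^{-j}\varepsilon$ and $\ell_j\ge2^j$. The layers then have total
mass at most $\varepsilon$. Put the remaining mass, which is at least
$\varepsilon$, at $0$. Now $\E|X|^r\le V$.

The set $\{0,\dots,2g\}$ is not $B_h[g]$, as the multisets
$\{i,2g-i,0,\dots,0\}$ with $0\le i\le g$ show. Hence $\delta(X)\ge\varepsilon$.

Each layer contributes exactly $1$ to $P_\alpha$ and at most $1/\ell_j$ to
$P_{2\alpha}$. So $P_\alpha=J+O(1)$ and $P_{2\alpha}=O(1)$. Separating the multisets
with a repeated element from the others, we obtain
\[
 M_\alpha(U_h)\le(h!)^{\alpha-1}P_\alpha^h+\tbinom h2P_{2\alpha}P_\alpha^{h-2}
 =(h!)^{\alpha-1}J^h+O(J^{h-1}).
\]
The multisets that take their points from $h$ different layers have distinct sums,
by uniqueness of mixed-radix expansions. Therefore
$M_\alpha(S_h)\ge(h!)^\alpha\binom Jh$. It follows that $\Delta(X)=O(1/J)$. As $J$
is arbitrary, $\Psi(C)\ge\varepsilon$ for every $C>0$.
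\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Write $L=\log(1/C)$. For the upper bound take $N=\lceil C^{-2}L^{-8}\rceil$.
Proposition~\ref{prop:upper} with $W=\{-N,\dots,N\}$ and Markov's inequality give
\[
 \delta(X)\le\frac D{\log N}+O(C^{1/2}N^{1/4})=\frac{(1+o(1))D}{2L}.
\]
For the lower bound fix $\varepsilon>0$ and $\gamma<1$. Take
$N=\lceil C^{-2-\varepsilon}\rceil$, $n=\lceil1/C\rceil$ and $q=D/\log N$.
Corollary~\ref{cor:pack}(1) supplies the blocks. After translating the heavy atom
to $0$, we have $\E\log(1+|Y|)\le D$. Lemma~\ref{lem:law} gives
$\Delta(Y)\ll q^2C=o(C)$ and $\delta(Y)\ge\gamma D/\log N$. Let $\gamma\uparrow1$
and $\varepsilon\downarrow0$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{question}
For $h\ge3$, $\beta=1$ and $1<\kappa\lambda\le2-1/h$, Theorem~\ref{thm:range} leaves
a factor $h$ in the constant. Does $[N]$ contain separated families of
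$N^{1/h-o(1)}$ blocks of fixed size whose deletion fraction is arbitrarily close to
one? A positive answer would extend part 3 to all $\kappa\lambda>1$.
\end{question}

\begin{question}
Is some loss necessary in Theorem~\ref{thm:rows}, or can $[N]$ hold $cN^{1/h}$
blocks for a constant $c>0$? The same question for $h=2$ is an arithmetic relative
of Solymosi's conjecture on quadrilaterals; see \cite{TV}. Removing the loss for a
given $h$ would give $\Psi(C)\asymp C^\vartheta$ in Theorem~\ref{thm:moment} for
that $h$.
\end{question}

\end{document}
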